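# Nearly Optimal Rounding of the Setpair Relaxation for Vertex-Connectivity Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vertex-connectivity survivable network design problem, we are given an undirected graph on $n$ vertices with edge costs. We seek a cheapest subgraph in which each pair $s,t$ is joined by $r(s,t)\le k$ internally disjoint paths. We study the setpair relaxation of this problem and prove the following. (1) A randomized polynomial-time algorithm finds a solution of cost $O(k\log^9 n)$ times the optimal value of the relaxation. This improves the $O(k^3\log n)$ guarantee of Chuzhoy and Khanna when $k$ grows faster than $\log^4 n$. (2) The integrality ratio is $\Omega(k/\log^2k)$ on graphs with $O(k^2)$ vertices, so the exponent of $k$ in (1) is best possible for this relaxation. (3) The rounding also applies to connections between sets of vertices under arbitrary failures of at most $k$ vertices and edges, with a logarithmic dependence on the number of requests. The proof of (1) uses a hierarchy of well-linked separators to confine the effect of any $k$ failures to $O(k\log^2n)$ pieces.

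## 1. Introduction

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, with a nonnegative cost $c_e$ on each edge. Each pair of vertices has an integer requirement $r(s,t)$ between $0$ and $k$. The *vertex-connectivity survivable network design problem* asks for a minimum-cost subgraph that has $r(s,t)$ internally disjoint $s$–$t$ paths for every pair.

The problem can be expressed in the setpair formulation of Frank and Jordán [12]. A *setpair* $W=(W_t,W_h)$ consists of two disjoint nonempty vertex sets. Its *boundary* is $\partial W=V\setminus(W_t\cup W_h)$, and $\delta(W)$ is the set of edges between $W_t$ and $W_h$. Put
$$f(W)=\max\{r(s,t): s\in W_t,\ t\in W_h\}-|\partial W|.$$
By Menger's theorem, the problem is the integer program

$$\begin{aligned}(IP)\qquad \text{minimize }\ & \sum_e c_ex_e\\ \text{subject to }\ & \sum_{e\in\delta(W)}x_e\ \ge\ f(W) && \text{for all setpairs } W,\\ & x_e\in\{0,1\} && \text{for all } e\in E.\end{aligned}$$

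Let (LP) be the relaxation with $0\le x_e\le1$. It can be solved in polynomial time, since separation reduces to maximum flow.

For edge connectivity, Jain [14] proved by iterative rounding that the corresponding relaxation has integrality ratio at most 2. Cheriyan and Vempala [6] examined how far this method extends to setpairs. For crossing bisupermodular requirements on digraphs they obtained the ratio $O(\sqrt{|E|})$, and they exhibited extreme points whose coordinates are all $O(1/\sqrt{|E|})$. Iterative rounding gives ratio 2 for element connectivity [7, 11] and for vertex connectivity with $k\le2$ [11]. For general requirements, however, the function $f$ above lacks the uncrossing property on which these arguments rest.

Other methods handle important special cases. Belgi and Nutov [1] gave a constant ratio when all requirements equal $k$. Nutov [21] gave ratio $O(k\log k)$ when the positive requirements equal $k$ and share a root. Long, Mahabadi and Tarnawski [18] gave ratio $O(k+\log n)$ for increasing the connectivity of selected pairs by one, when a $k$-connected spanning subgraph is free.

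For the general problem, the best published guarantee is $O(k^3\log n)$, due to Chuzhoy and Khanna [8] (see [18] for a recent account). They note that this also bounds the integrality ratio of (LP), and they record a lower bound of $\tilde\Omega(k^{1/3})$ from [3]. The problem is hard to approximate within $\tilde\Omega(k^{1/5})$ [20]. We show that the correct exponent for (LP) is 1.

**Theorem 1.1.** *There is a randomized algorithm that, for every feasible instance, finds in expected polynomial time a solution of (IP) whose cost is $O(k\log^9n)$ times the optimal value of (LP).*

This is better than the bound of [8] when $k$ grows faster than $\log^4n$. We have not tried to reduce the power of the logarithm. Section 4 shows that the dependence on $k$ is nearly tight.

**Theorem 1.2.** *For every sufficiently large $k$, there is an instance with requirements at most $k$ and with $O(k^2)$ vertices on which (LP) has integrality ratio $\Omega(k/\log^2k)$.*

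Theorem 1.1 follows from a rounding theorem that uses no property of the requirement function. Write $N=|V|+|E|$, and assume $N\ge3$. A *request* is a triple $(A,B,Z)$, where $A,B\subseteq V$ are disjoint and $Z\subseteq (V\setminus(A\cup B))\cup E$ is a set of failing vertices and edges. A vector $x\in[0,1]^E$ *supports* the request if $G-Z$, with edge capacities $x$, has a flow of value 1 from $A$ to $B$. An edge set $F$ *satisfies* the request if $(V,F)-Z$ has a path from $A$ to $B$.

**Theorem 1.3.** *Given $G$, a vector $x\in[0,1]^E$, and positive integers $k,q$, one can sample a set $F\subseteq E$, in expected time polynomial in the input size and $k$, such that:*

(i) *$\Pr[e\in F]= O\big((k\log^2N+\log q)\log^7N\big)\cdot x_e$ for every edge $e$;*

(ii) *for every fixed list of at most $q$ requests, each supported by $x$ and each having $|Z|\le k$, the set $F$ satisfies the whole list with probability at least $1-1/N$.*

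The algorithm is not given the list, which may be exponentially long.

We now describe the method. A solution of (IP) must survive $n^{O(k)}$ failure sets, so it is natural to repeat a randomized rounding about $k\log n$ times. Rounding the edges independently does not work, because a flow may be spread over many long paths of small value. Rounding through tree embeddings deals with long paths, but it may send all of them through a vertex that fails.

We therefore first buy a *backbone*, and reserve for each vertex and edge a *route* that is bought only if it is needed. After any $k$ failures, the graph falls into three parts:

- a set of edges of small total value, which can be ignored;
- $O(k\log^2N)$ *pieces*, each held together by the backbone and the routes;
- *clusters* that contain no failure, taken from a family fixed in advance.

Tree embeddings are safe inside these clusters. Since there are few pieces, we can afford a union bound over all ways of dividing them between the two sides of a cut.

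The ingredients have the following sources. Duan and Pettie [9] used hierarchies of low-degree trees, which few failures break into few parts, to build connectivity oracles. Our separator hierarchy is a capacitated form of the vertex expander hierarchy of Long, Pettie and Saranurak [19]. The rounding inside a cluster combines Räcke's trees [22] with the methods of Garg, Konjevod and Ravi [13] and of Chalermsook, Grandoni and Laekhanukit [4]. Chen, Laekhanukit, Liao and Zhang [5] used that combination, with truncated capacities, for edge failures. A union bound over vertex cuts is also used in [18]. What we add is the backbone with its conditionally bought routes, which lets these tools round a fractional solution under vertex failures with a single factor of $k$.

Throughout, $\log$ denotes the logarithm to base 2.

## 2. Confining Failures via Well-Linked Separators

Let $G^*$ be the graph obtained by subdividing every edge of $G$ once. A *node* is a vertex of $G^*$, so the set of nodes is $V\cup E$. A *half-edge* is an edge of $G^*$. The words *vertex* and *edge* refer to $G$ in this section. Each node $v$ has a capacity $u(v)\in[1/N,1]$, and $v$ is *heavy* if $u(v)=1$. For a set $S$ of nodes, $u(S)$ denotes its total capacity.

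**Theorem 2.1.** *There are numbers $h,\beta,\lambda=O(\log N)$, all at least 1 and depending only on $N$, with the following property. Given $u$, one can compute in expected polynomial time a family of node sets, called clusters. One can then sample a node set $Q$, called the backbone, and for each node $v$ a path $R_v$ starting at $v$, called its route. These satisfy:*

(i) *Each cluster is connected in $G^*$, and each node lies in at most $h$ clusters.*

(ii) *For every node $a$,*
$$\Pr[a\in Q]\le h\beta\,u(a)\qquad\text{and}\qquad \sum_v u(v)\Pr[a\in R_v]\le h\beta\,u(a).$$

(iii) *With probability at least $1-1/(2N)$, the following holds for all node sets $Z$ simultaneously. The nodes outside $Z$ can be partitioned into a set of lost nodes, at most $3\lambda h|Z|$ pieces, and some clusters, so that*

- (a) *no lost node is heavy, and the lost nodes have total capacity at most $\lambda h|Z|$;*
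- (b) *any two nodes $v,w$ of the same piece are joined by a path within $(R_v\cup Q\cup R_w)\setminus Z$;*
- (c) *no half-edge joins two different clusters of the partition.*

We need two lemmas. The first is the approximate max-flow min-cut theorem for node capacities [10, 16]. We include its short derivation, because conventions about the ends of a path vary. Here a path uses all of its nodes, including its ends, and it may consist of a single node.

We use Bourgain's theorem [2], in its algorithmic form [17]. For every pseudometric $d$ on at most $N$ points, one can sample in polynomial time a real function $\varphi$ such that, for all $v,w$, we always have $|\varphi(v)-\varphi(w)|\le d(v,w)$, and $\mathbb E|\varphi(v)-\varphi(w)|\ge d(v,w)/O(\log N)$.

**Lemma 2.2.** *There is a constant $c_0\ge1$ for which the following holds. Let $D$ be a connected set of nodes, and let $\pi$ be a probability distribution on $D$. In expected polynomial time one can find a number $\theta$, a random $v$–$w$ path $P_{vw}$ in $D$ for all $v,w\in D$, and a partition $(L,X,M)$ of $D$ with no half-edge between $L$ and $M$, such that*
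$$\sum_{v,w}\pi(v)\pi(w)\Pr[a\in P_{vw}]\le\theta\,u(a)\quad\text{for all }a\in D,$$
$$\theta\,u(X)\le c_0\log N\cdot\pi(L\cup X)\,\pi(M\cup X),$$
*and the right-hand side of the last inequality is positive.*

*Proof.* Minimizing $\theta$ subject to the first condition is a multicommodity flow problem. By linear programming duality, there are node lengths $\ell_a\ge0$ with $\sum_a u(a)\ell_a=1$ and
$$\theta=\sum_{v,w}\pi(v)\pi(w)\Big(d(v,w)+\frac{\ell_v+\ell_w}2\Big).$$
Here $d$ is the distance in $D$ when each half-edge $ab$ has length $(\ell_a+\ell_b)/2$. By repeated sampling from Bourgain's theorem, find a 1-Lipschitz function $\varphi$ with
$$\sum_{v,w}\pi(v)\pi(w)|\varphi(v)-\varphi(w)|\ \ge\ \frac1{O(\log N)}\sum_{v,w}\pi(v)\pi(w)d(v,w).$$

Give each node $a$ the closed interval of length $\ell_a$ centred at $\varphi(a)$. For real $t$, let $X_t$ consist of the nodes whose intervals contain $t$. Let $L_t$ and $M_t$ consist of those whose intervals lie to the left and to the right of $t$. The intervals of adjacent nodes meet, so no half-edge joins $L_t$ and $M_t$. Also $\int u(X_t)\,dt=1$.

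If $\varphi(v)\le\varphi(w)$, then the values of $t$ with $v\in L_t\cup X_t$ and $w\in M_t\cup X_t$ form an interval of length $\varphi(w)-\varphi(v)+(\ell_v+\ell_w)/2$. Hence, for a suitable constant $c_0$,
$$\int\pi(L_t\cup X_t)\,\pi(M_t\cup X_t)\,dt\ \ge\ \frac{\theta}{c_0\log N}.$$
Comparing the two integrals shows that one of the $O(N)$ distinct partitions is as required. $\square$

Set $\beta=2c_0\log N$. The next lemma gives a balanced separator whose nodes can all exchange flow with low congestion.

**Lemma 2.3.** *Let $D$ be a connected set of nodes. In expected polynomial time one can find a nonempty set $S\subseteq D$ and random paths $P_{vw}$ in $D$, for $v,w\in S$, such that every component of $D\setminus S$ has at most $|D|/2$ nodes and*
$$\sum_{v,w\in S}\frac{u(v)u(w)}{u(S)}\Pr[a\in P_{vw}]\le\beta\,u(a)\qquad\text{for all }a\in D.\tag{1}$$

*Proof.* Start with $S=D$, which meets the condition on components. Apply Lemma 2.2 with $\pi(v)=u(v)/u(S)$ on $S$ and $\pi=0$ elsewhere. If $\theta\,u(S)\le\beta$, then (1) holds and we stop.

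Otherwise, assume by symmetry that $|L|\le|M|$. We have
$$u(X)\le\tfrac12u(S)\,\pi(L\cup X)\,\pi(M\cup X)\le\tfrac12u(S\setminus M),$$
and $S\setminus M$ is nonempty. Replace $S$ by $S'=(S\cap M)\cup X$. Each component of $D\setminus S'$ lies in $L$ or in a component of $D\setminus S$, so it has at most $|D|/2$ nodes. In particular, $S'$ is nonempty.

The capacity of the separator has dropped by at least $u(S\setminus M)/2\ge1/(2N)$. Hence we stop after at most $2N^2$ repetitions. $\square$

*Proof of Theorem 2.1.* The components of $G^*$ are clusters. For each cluster $D$, compute a separator $S_D$ by Lemma 2.3, declare the components of $D\setminus S_D$ to be clusters, and continue recursively. Then (i) holds with $h=\lfloor\log N\rfloor+1$. Every node lies in exactly one separator, namely that of the smallest cluster containing it.

Fix a cluster $D$, and write $S=S_D$. Split $S$ greedily into groups $S_1,\dots,S_m$, each of capacity at most 2, so that all but the last have capacity at least 1. Thus $m-1\le u(S)$. Choose *anchors* $w_1,\dots,w_m\in S$ independently, each with probability proportional to $u$. Given the anchors, draw the following paths independently from the distributions of Lemma 2.3:

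- for each $i<m$, a *backbone path* $Q_i$ from $w_i$ to $w_{i+1}$;
- for each $i$ and each $v\in S_i$, the route $R_v$ from $v$ to $w_i$.

The backbone $Q$ is the union of the backbone paths of all clusters.

For $a\in D$, define the two loads
$$\sigma_D(a)=|\{i: a\in Q_i\}|,\qquad \tau_D(a)=\sum_{v\in S:\ a\in R_v}u(v).$$
By (1), $\Pr[a\in Q_i]\le\beta u(a)/u(S)$ for each $i$, and so $\mathbb E\,\sigma_D(a)\le\beta u(a)$. The expectation of $\tau_D(a)$ is exactly the left-hand side of (1). Summing over the clusters that contain $a$ proves (ii).

The load $\tau_D(a)$ is a sum of independent contributions in $[0,2]$, one from each group. The backbone paths of odd index are mutually independent, and so are those of even index. We therefore have three sums of independent variables in $[0,2]$, each with mean at most $\beta$. By the Chernoff bound, such a sum exceeds $t\ge6\beta$ with probability at most $2^{-t/2}$.

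Take $\lambda=\max\{12\beta,\,4\log(6N^3)\}$ and $t=\lambda/2$. There are at most $N^2$ pairs $(a,D)$. Hence, with probability at least $1-1/(2N)$,
$$\sigma_D(a)\le\lambda\quad\text{and}\quad\tau_D(a)\le\lambda\qquad\text{for all } D\text{ and all } a\in D.\tag{2}$$

We show that (2) implies the conclusion of (iii). Given $Z$, call a cluster *affected* if it meets $Z$, and let $\Sigma$ be the union of the separators of the affected clusters. Then $Z\subseteq\Sigma$. Every cluster containing an affected cluster is affected, so the components of $G^*-\Sigma$ are clusters. These are the clusters of the partition, and (c) holds.

It remains to partition $\Sigma\setminus Z$. Let $D$ be affected, and let $z=|Z\cap D|\ge1$. By (2), at most $\lambda z$ backbone paths of $D$ meet $Z$. Cutting the sequence $1,\dots,m$ at these paths leaves at most $\lambda z+1$ intervals. For each interval $I$, form a piece from the nodes of $\bigcup_{i\in I}S_i$ whose routes avoid $Z$. The anchors with indices in $I$ are connected in $Q\setminus Z$, so (b) holds for this piece.

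By (2) again, the nodes of $S_D\setminus Z$ whose routes meet $Z$ have total capacity at most $\lambda z$. Make each heavy one a piece by itself, and declare the others lost. Thus $D$ contributes at most $2\lambda z+1\le3\lambda z$ pieces, and lost capacity at most $\lambda z$. Since $\sum_D|Z\cap D|\le h|Z|$, the theorem follows. $\square$

## 3. A Cheap Subgraph from a Fractional Solution

In this section we prove Theorems 1.3 and 1.1. We first treat the case without failures. The next two results are essentially known, from [13] and from [4, 5] respectively. We prove them in the form we need, in which the sampling does not depend on the sets to be connected.

**Lemma 3.1.** *Let $K$ be a rooted tree with edge capacities in $[1/N,1]$. One can sample a subtree containing the root so that each edge appears with probability at most its capacity, and the following holds. Every vertex set $A$ to which the root can send one unit of flow meets the subtree with probability at least $1/(2\log N+2)$.*

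*Proof.* Let $p(v)$ be the smallest capacity on the path from the root to $v$, with $p=1$ at the root. For each vertex $v$ with parent $w$, keep the edge $wv$ independently with probability $p(v)/p(w)$. Return the component of the root. It contains $v$ with probability $p(v)$.

Suppose a unit flow delivers the amount $\phi_a$ to each $a\in A$. Let $Y$ be the sum of $\phi_a/p(a)$ over the vertices $a\in A$ in the subtree. Then $\mathbb EY=1$ and
$$\mathbb EY^2=\sum_{a,b\in A}\frac{\phi_a\phi_b}{p(a\wedge b)},$$
where $a\wedge b$ is the lowest common ancestor.

Fix $a$ and an integer $j$ with $0\le j\le\log N$. Consider the vertices $b$ with $2^{-j-1}<p(a\wedge b)\le2^{-j}$. If there are any, they all lie in the subtree of the highest vertex $w$ on the root path of $a$ with $p(w)\le2^{-j}$. Together they receive flow at most $p(w)\le 2^{-j}$, so they contribute at most $2\phi_a$ to the sum. Hence $\mathbb EY^2\le2\log N+2$. The lemma follows from $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$. $\square$

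We use the following theorem of Räcke [22]. Let $H$ be a connected graph with positive edge capacities $x$. In polynomial time one can compute a distribution over trees $\mathcal T$ whose leaves are the vertices of $H$, with the following additional data. Each vertex of $\mathcal T$ is mapped to a vertex of $H$, and each leaf is mapped to itself. Each edge $g$ of $\mathcal T$ is mapped to a path of $H$ between the images of its ends. The capacity $\operatorname{cap}(g)$ is the capacity in $H$ of the cut that $g$ induces on the leaves. For every edge $e$ of $H$,
$$\mathbb E\sum_{g:\ e\text{ is on the path of }g}\operatorname{cap}(g)\ =\ O(\log|V(H)|)\cdot x_e.\tag{3}$$

**Proposition 3.2.** *Let $H$ be a connected graph with at most $3N$ vertices and with capacities $x_e\in[1/N,1]$. One can sample an edge set in polynomial time so that:*

(1) *each edge $e$ appears with probability at most $\mu x_e$, where $\mu=O(\log^4N)$;*

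(2) *if $A,B$ are disjoint vertex sets with maximum flow $\phi$ between them, then the sample contains no $A$–$B$ path with probability at most $\exp(-\min\{\phi,1\}/4)$.*

*Proof.* Draw a tree $\mathcal T$ from Räcke's distribution. Its capacities are at least $1/N$. Decompose it recursively: in the current subtree $K$, choose a centre whose removal leaves components of at most half the size, and continue in these components. This gives at most $|\mathcal T|$ subtrees, where $|\mathcal T|$ is the number of vertices. Each tree edge lies in $O(\log N)$ of them.

Let $J=\lceil\log(2N|\mathcal T|)\rceil=O(\log N)$. For each subtree $K$ and each $j=0,\dots,J$, do the following independently with probability $2^{-j}$. Root $K$ at its centre, give it the capacities $\min\{1,2^{j+1}\operatorname{cap}(g)\}$, and take $\lceil4\log N+4\rceil$ independent samples by Lemma 3.1. Return the union of the paths in $H$ of all sampled tree edges.

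A tree edge $g$ is sampled $O(\log^3N)\operatorname{cap}(g)$ times in expectation. Together with (3), this proves part (1).

For part (2), we may assume $A,B$ are nonempty. Put $\phi'=\min\{\phi,1\}$, so $\phi'\ge1/N$. Take an $A$–$B$ flow of value $\phi'$, and replace each of its paths by the path of $\mathcal T$ with the same ends. The resulting flow respects the capacities of $\mathcal T$. Each of its paths lies in a unique subtree $K$ whose centre it contains. Let $\phi_K$ be the amount of flow assigned to $K$ in this way. The subtrees with $\phi_K\le2^{-J-1}$ carry at most $\phi'/2$ in total, and we disregard them.

For any other $K$, choose $j\le J$ with $2^{-j-1}<\phi_K\le2^{-j}$. Under the capacities used for $(K,j)$, the centre can send one unit to $A$, and it can also send one unit to $B$. If the step for $(K,j)$ is performed, it therefore reaches both sets with probability at least $1-2e^{-2}>1/2$. So $K$ supplies an $A$–$B$ connection with probability at least $\phi_K/2$.

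Given $\mathcal T$, these events are independent. All of them fail with probability at most $\exp(-\phi'/4)$. $\square$

*Proof of Theorem 1.3.* First delete the edges with $x_e<1/(2N)$, and replace each remaining value by $\min\{1,2x_e\}$. A set of edges of total value at least 1 still has total value at least 1, so supported requests remain supported. We may thus assume $x_e\in[1/N,1]$. We keep the original value of $N$, which is used only as an upper bound on the number of nodes. Give both half-edges of $e$ the capacity $x_e$.

Let $\alpha=2\lambda hk$, and define node capacities by
$$u(v)=1\quad(v\in V),\qquad u(e)=\min\{1,\alpha x_e\}\quad(e\in E).$$
Apply Theorem 2.1 to obtain the clusters, the backbone and the routes.

The *region* of a cluster $C$ is the graph $G^*[C]$ together with the half-edges leaving $C$. Each leaving half-edge ends in its own pendant copy of its outer node. Thus a path in the region can use a node outside $C$ only as an end. We also regard each single half-edge as a region. Regions are connected and have at most $3N$ nodes, and each half-edge lies in at most $2h+1$ regions.

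A *trial* applies Proposition 3.2 independently to every region. Put
$$P=3\lambda hk,\qquad T=\big\lceil8\ln(2Nq\,2^{P})\big\rceil=O(k\log^2N+\log q).$$
Perform $T$ independent trials, independently of the backbone and routes. Call a node *active* if it is heavy, or if it is an edge of $G$ one of whose half-edges was sampled in some trial. In particular, all vertices of $G$ are active. The output is
$$F=E\cap\Big(Q\ \cup\bigcup_{v\text{ active}}R_v\Big).$$
Every active edge belongs to $F$, since it lies on its own route.

To prove (i), let $\gamma=\max\{1,\,2T(2h+1)\mu/\alpha\}$. Each node $v$ is active with probability at most $\gamma u(v)$. Given the clusters, this event is independent of $R_v$. By Theorem 2.1(ii),
$$\Pr[e\in F]\ \le\ (1+\gamma)h\beta\,u(e)\ \le\ 2\gamma\alpha h\beta\,x_e\ =\ O(T\log^7N)\,x_e.$$

To prove (ii), fix a backbone and routes for which the conclusion of Theorem 2.1(iii) holds. Consider a request $(A,B,Z)$ of the list. Fix its partition into lost nodes, clusters and at most $P$ pieces. This partition does not depend on the trials.

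Colour each piece red or blue. Let $A'$ be the union of $A$ and the red pieces, and let $B'$ be the union of $B$ and the blue pieces. Call the colouring *proper* if $A'\cap B'=\emptyset$. A trial *crosses* a proper colouring if its sampled half-edges contain an $A'$–$B'$ path that avoids $Z$.

**Claim.** A trial fails to cross a given proper colouring with probability at most $e^{-1/8}$.

Assume the claim for now. There are at most $q2^P$ choices of a request and a colouring. With probability at least $1-q2^Pe^{-T/8}\ge1-1/(2N)$, every proper colouring of every request is crossed by some trial. We show that $F$ then satisfies every request.

Suppose that $(A,B,Z)$ is not satisfied. Let $U$ be the set of nodes reachable from $A$ in the subgraph of $G^*$ induced by $(V\cup F)\setminus Z$. Then $A\subseteq U$ and $B\cap U=\emptyset$. By Theorem 2.1(iii)(b), if one active node of a piece is in $U$, then all its active nodes are. Colour such pieces red, and the others blue.

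Every active node of $A'$ is now in $U$, and no active node of $B'$ is. Since all nodes of $A\cup B$ are active, the colouring is proper. Some trial crosses it, and all nodes of the crossing path are active. This path lies in $(V\cup F)\setminus Z$ and leads from $U$ to a node outside $U$, which is a contradiction.

The total probability of failure is at most $1/(2N)+1/(2N)$, and (ii) follows. $\square$

*Proof of the Claim.* Take a unit flow from $A$ to $B$ in $G^*-Z$, decomposed into paths. A lost node is not heavy, so it is an edge $e$ with $u(e)=\alpha x_e$. Hence the lost nodes carry at most $\lambda hk/\alpha=1/2$ units of flow. Discard the paths through them.

Shorten each remaining path to a subpath from $A'$ to $B'$ with no internal node in $A'\cup B'$. All pieces lie in $A'\cup B'$, so every internal node of the subpath lies in a cluster of the partition. No half-edge joins two such clusters. Consequently, the subpath is either a single half-edge or a path in the region of one cluster of the partition.

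Assign each subpath to such a region $H$, and let $\phi_H\le1$ be the amount of flow assigned to $H$. Then $\sum_H\phi_H\ge1/2$. In each region, count a pendant copy as belonging to $A'$ or $B'$ when its original does.

Every $A'$–$B'$ path in one of these regions avoids $Z$. Indeed, its ends are outside $Z$, and its internal nodes lie in a cluster disjoint from $Z$. The regions are sampled independently. By Proposition 3.2, the probability that none of them supplies such a path is at most
$$\prod_He^{-\phi_H/4}\le e^{-1/8}.\qquad\square$$

We can now prove the main result.

**Theorem 1.1.** *There is a randomized algorithm that, for every feasible instance, finds in expected polynomial time a solution of (IP) whose cost is $O(k\log^9n)$ times the optimal value of (LP).*

*Proof.* We may assume $1\le k<n$. Let $x$ be an optimal solution of (LP). Consider all requests $(\{s\},\{t\},Z)$ with $|Z|<r(s,t)$. There are at most $q=(N+1)^{k+1}$ of them. By Menger's theorem, an edge set is feasible exactly when it satisfies all of them.

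The vector $x$ supports each of these requests. Indeed, an $s$–$t$ cut of $G-Z$ is a setpair $W$ with $\partial W=Z\cap V$, and its capacity is
$$\sum_{e\in\delta(W)\setminus Z}x_e\ \ge\ r(s,t)-|Z\cap V|-|Z\cap E|\ \ge\ 1.$$

Apply Theorem 1.3. Since $\log q=O(k\log n)$ and $\log N=O(\log n)$, the expected cost of $F$ is at most $\rho\sum_ec_ex_e$ for some $\rho=O(k\log^9n)$. With probability at least $1-1/N-1/4>1/3$, the set $F$ is feasible and costs at most $4\rho\sum_ec_ex_e$. Both conditions can be checked in polynomial time, and we repeat until they hold. $\square$

## 4. A Nearly Tight Example

We construct an instance in which each demand needs one of $b$ disjoint paths, and different demands arrange the same costly edges into paths in unrelated ways. Unwanted paths are excluded by making certain vertices adjacent to both ends of a demand, a device used in [3, 15]. Binary trees keep the number of these vertices close to $b$.

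Let $d\ge1$ and $b=2^d$. There are $bd$ disjoint *costly* edges
$$e_{i,a}=y_{i,a}z_{i,a}\qquad(1\le i\le d,\ 1\le a\le b),$$
each of cost 1. We call $i$ the *layer* of $e_{i,a}$. All other edges have cost 0.

At each end $v$ of a costly edge, attach a separate complete binary tree of depth $d$ with root $v$. Call its leaves $v^1,\dots,v^b$. Add terminals $s_j,t_j$ for $j=1,\dots,b$.

For each $j$, fix permutations $\sigma_{j,1},\dots,\sigma_{j,d}$ of $\{1,\dots,b\}$, to be chosen below. For each $a$, write $a_i=\sigma_{j,i}(a)$ and add the edges
$$s_j\,y^j_{1,a_1},\qquad z^j_{i,a_i}\,y^j_{i+1,a_{i+1}}\quad(1\le i<d),\qquad z^j_{d,a_d}\,t_j.$$
These edges, the tree paths to the $j$th leaves, and the costly edges $e_{1,a_1},\dots,e_{d,a_d}$ form an $s_j$–$t_j$ path. We call it a *$j$-path*. The $b$ different $j$-paths are internally disjoint.

Let $Z_j$ consist of the following vertices:

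- in each tree, the $d$ siblings of the non-root vertices on the path from the root to the $j$th leaf;
- all terminals other than $s_j,t_j$.

Make $s_j$ and $t_j$ adjacent to every vertex of $Z_j$, and set
$$r(s_j,t_j)=k_0:=|Z_j|+1=2bd^2+2b-1.$$
All other requirements are zero. The graph has $O(b^2d)$ vertices and $O(b^2d^2)$ edges.

**Proposition 4.1.** *The instance is feasible, and the optimal value of (LP) is at most $d$. Every solution of (IP) contains a $j$-path for every $j$.*

*Proof.* The paths $s_j,z,t_j$ for $z\in Z_j$, together with one $j$-path, are $k_0$ internally disjoint paths. So the instance is feasible.

Put $x_e=1/b$ on the costly edges and $x_e=1$ elsewhere. The cost is $d$. For each $j$, send one unit along each path $s_j,z,t_j$ with $z\in Z_j$, and $1/b$ along each $j$-path. This flow has value $k_0$, respects $x$, and sends at most one unit through each internal vertex. If a setpair $W$ separates $s_j$ from $t_j$, each flow path meets $\partial W$ or $\delta(W)$. Hence $|\partial W|+\sum_{e\in\delta(W)}x_e\ge k_0$, and $x$ is feasible for (LP).

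Finally, every edge that is incident with a vertex of a $j$-path either lies on a $j$-path or has an end in $Z_j$. Thus the $j$-paths are the only $s_j$–$t_j$ paths in $G-Z_j$. Since $|Z_j|<k_0$, a solution must contain one of them. $\square$

**Proposition 4.2.** *The permutations can be chosen so that every solution of (IP) costs more than $bd/4$.*

*Proof.* Choose all permutations independently and uniformly. Fix a set $F$ of at most $bd/4$ costly edges, and let $m_i$ be the number of them in layer $i$. By the inequality of the arithmetic and geometric means, the probability that $F$ contains all costly edges of a given $j$-path is
$$\prod_{i=1}^d\frac{m_i}{b}\ \le\ \Big(\frac{|F|}{bd}\Big)^d\ \le\ 4^{-d}\ =\ b^{-2}.$$
For fixed $j$, this happens for some $j$-path with probability at most $1/b$. By independence, it happens for every $j$ with probability at most $b^{-b}=2^{-bd}$.

There are fewer than $2^{bd}$ choices of $F$. So for some choice of the permutations, no such $F$ meets the necessary condition of Proposition 4.1. $\square$

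**Theorem 1.2.** *For every sufficiently large $k$, there is an instance with requirements at most $k$ and with $O(k^2)$ vertices on which (LP) has integrality ratio $\Omega(k/\log^2k)$.*

*Proof.* Take the largest $d$ for which $k_0\le k$. Then $b=\Theta(k/\log^2k)$. By Propositions 4.1 and 4.2, the ratio exceeds $b/4$. $\square$

In terms of the number of edges, the ratio in this example is $\Omega(\sqrt{|E|}/\log|E|)$. The square root that appears in [6] as a limit on the coordinates of extreme points is therefore, for general pairwise requirements, nearly attained by the integrality ratio itself.

## 5. Conclusion

The worst-case integrality ratio of the setpair relaxation is linear in $k$, up to polylogarithmic factors. Theorem 1.3 also gives an $O((k\log^2N+\log q)\log^7N)$-approximation for satisfying any explicit list of $q$ requests with at most $k$ failures each, because a cheapest supporting vector can be found by linear programming. Our upper bound depends on $n$, and it does not improve on [8] for small $k$. We leave open whether (LP) has integrality ratio $k\,(\log k)^{O(1)}$.

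## References

[1] A. Belgi and Z. Nutov, "Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs," arXiv:2612.09940, 2026.

[2] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Mathematics*, **52**, 1985.

[3] T. Chakraborty, J. Chuzhoy and S. Khanna, "Network design for vertex connectivity," *Proc. ACM STOC*, 2008.

[4] P. Chalermsook, F. Grandoni and B. Laekhanukit, "On survivable set connectivity," *Proc. ACM-SIAM SODA*, 2015.

[5] Q. Chen, B. Laekhanukit, C. Liao and Y. Zhang, "Survivable network design revisited: group-connectivity," *Proc. IEEE FOCS*, 2022. arXiv:2204.13648.

[6] J. Cheriyan and S. Vempala, "Edge covers of setpairs and the iterative rounding method," *Proc. IPCO*, 2001.

[7] J. Cheriyan, S. Vempala and A. Vetta, "Network design via iterative rounding of setpair relaxations," *Combinatorica*, **26**, 2006.

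[8] J. Chuzhoy and S. Khanna, "An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design," *Theory of Computing*, **8**, 2012. arXiv:0812.4442.

[9] R. Duan and S. Pettie, "Connectivity oracles for graphs subject to vertex failures," *SIAM J. Computing*, **49**, 2020.

[10] U. Feige, M. Hajiaghayi and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Computing*, **38**, 2008.

[11] L. Fleischer, K. Jain and D. P. Williamson, "Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems," *J. Computer and System Sciences*, **72**, 2006.

[12] A. Frank and T. Jordán, "Minimal edge-coverings of pairs of sets," *J. Combinatorial Theory, Series B*, **65**, 1995.

[13] N. Garg, G. Konjevod and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, **37**, 2000.

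[14] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem," *Combinatorica*, **21**, 2001.

[15] G. Kortsarz, R. Krauthgamer and J. R. Lee, "Hardness of approximation for vertex-connectivity network design problems," *SIAM J. Computing*, **33**, 2004.

[16] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, **46**, 1999.

[17] N. Linial, E. London and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, **15**, 1995.

[18] Y. Long, S. Mahabadi and J. Tarnawski, "Online vertex connectivity augmentation," arXiv:2611.15669, 2026.

[19] Y. Long, S. Pettie and T. Saranurak, "Connectivity labeling schemes for edge and vertex faults via expander hierarchies," *Proc. ACM-SIAM SODA*, 2025.

[20] P. Manurangsi, "A note on degree vs gap of Min-Rep label cover and improved inapproximability for connectivity problems," arXiv:1807.00936, 2018.

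[21] Z. Nutov, "Approximating minimum-cost connectivity problems via uncrossable bifamilies," *ACM Transactions on Algorithms*, **9**, 2012.

[22] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *Proc. ACM STOC*, 2008.
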